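# Efficient Signal Inclusion Without Counting the Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screening rule should retain almost all signals and stop no later than the last signal in the ranking. Earlier rules pursue these goals by estimating the number of signals. We give a rule that needs no consistent estimate of this number. It assumes uniform null $p$-values, a known bound on dependence such as a block size, and a signal likelihood ratio that is log-convex on the probit scale. The last condition holds for $z$-tests and chi-square tests with arbitrary unequal effects.

Suppose that $m^{1-\eta}$ of $m$ independent variables are signals, almost all with $p$-values below $m^{-\tau}$. Earlier guarantees for unequal effects require $\tau>2\eta-1$. Our rule requires $\tau>\eta-1/2$ when $1/2<\eta\le 3/5$, and $\sqrt\tau>\sqrt{(3\eta-1)/2}-\sqrt{1-\eta}/2$ when $3/5<\eta<1$. This boundary is optimal over the log-convex class. Over normal shifts alone, we prove it optimal for $\eta\le3/5$. For the log-convex class we also determine the boundary under block dependence, for polynomially vanishing proportions of missed signals, and for stricter stopping benchmarks.

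## 1 Introduction

Genome-wide studies usually screen their variables before fitting a joint model. A signal discarded at this step cannot be recovered, while each retained noise variable makes the later analysis harder. The cut-off must be chosen without knowing how many signals there are or how strong they are.

Jeng, Zhang and Tzeng (2019), henceforth JZT, formalized this problem. With $s$ signals and $FN$ false negatives, their signal missing rate is $SMR^\epsilon=P(FN/s>\epsilon)$. Their benchmark for the number of selected variables is the rank $T_2$ of the last signal.

Their Theorem 2.2 shows that the AdSMR procedure has $SMR^\epsilon\to0$ for fixed $\epsilon$, given a consistent estimate of $s$. It assumes a domination condition on the noise order statistics. It also assumes that at most $\bar l$ noise variables precede the last signal, where $\bar l\log\bar l\ll\min(s^2,\sqrt{ms})$. Their Theorem 2.4 obtains the estimate from Meinshausen and Rice (2006), for $s=m^{1-\eta}$ and independent blocks of size $O(m^\kappa)$. In the sparse range, almost all signal $p$-values must then lie below $m^{-\tau}$ for some $\tau>2\eta-1+\kappa$. Under further conditions, AdSMR selects at most $(1+\delta)T_2$ variables with probability tending to one.

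The closest later result is that of Jeng, Hu, Sun and Li (2024), who use the estimator of Jeng (2023). For normal scores with mean absolute correlation $m^{\kappa-1}$, their procedure tracks a prescribed false negative proportion when, in our notation,
$$\tau>\min\{\eta,(2\eta-1+\kappa)_+\}.\tag{1.1}$$
In related work, Cai and Sun (2017) control the expected proportion of missed signals, and Jeng and Bai (2026) adjust the screening for the covariance structure.

We replace the estimation of $s$ by another principle: move down the ranking as long as the data certify that a signal still lies ahead. This leads to three results, for a known bound on the dependence.

1. Without any shape condition, an interval procedure has vanishing SMR and selects at most $T_2$ variables under (1.1). It needs neither the condition on $\bar l$ nor the conditions on order statistics.
2. If the signal likelihood ratio is log-convex, an extrapolation procedure has both properties above an explicit boundary $\tau^*$. This boundary is strictly below (1.1) for every $(1-\kappa)/2<\eta<1-\kappa$. The result also covers $\epsilon=\epsilon_m\to0$, which JZT's theorem excludes.
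3. Over the log-convex class, no rule succeeds below $\tau^*$, even if it may exceed the benchmark by a small power of $m$. Without a shape condition, (1.1) cannot be improved.

Our benchmark is that of JZT. It is less demanding than the exact tracking of Jeng et al. (2024), whose dependence condition also differs from ours. The strict gain over (1.1) persists, however, if the rule must stop by the $m^\nu$-th last signal, for any $\nu<1-\eta$.

Several ideas come from earlier work. Simultaneous bounds on signal counts were developed by Genovese and Wasserman (2004), Meinshausen and Rice (2006), and Goeman and Solari (2011). They are instances of one-sided inference in the sense of Donoho (1988). Cai, Jin and Low (2007) combine a lower confidence limit at one point with an upper limit at another. For independent signals with a common normal mean, they thereby estimate $s$ throughout the detectable region. We use such a pair of limits to locate signals instead.

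Section 2 gives the procedures and their theory, and Section 3 discusses limitations. Proofs are in the Appendix.

## 2 Signal Inclusion Under Dependence

### 2.1 Model and criteria

Let $I_0$ and $I_1$ index the noise and signal variables, with $s=|I_1|$. The $p$-values $P_j\in(0,1)$ are uniform for $j\in I_0$. The signals may have different distributions. Write $\varphi$ for the standard normal density, $\bar\Phi=1-\Phi$ for its tail, and $X_j=\bar\Phi^{-1}(P_j)$ for the scores. A threshold $t$ selects $\{j:X_j\ge t\}$. Put
$$FN(t)=\#\{j\in I_1:X_j<t\},\qquad F(t)=E\,FN(t).$$

For an integer $K\ge1$, let $x_K$ be the $K$-th smallest signal score, with $x_K=\infty$ if $s<K$. Let $T^{(K)}$ count the variables with scores at least $x_K$, and let $L^{(K)}$ count the noise variables among them. Thus $T^{(1)}=T_2$. Any threshold $\hat t\ge x_K$ selects at most $T^{(K)}$ variables and has at most $L^{(K)}$ false positives. For weak signals $T_2$ can be of order $m$, and a larger $K$ gives a stricter benchmark.

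We assume that, for a known $l\ge1$, every index set $J$ and interval $A$ satisfy
$$\operatorname{Var}\sum_{j\in J}1\{X_j\in A\}\le l\sum_{j\in J}P(X_j\in A).\tag{2.1}$$
This holds for independent blocks of size at most $l$, with any dependence inside blocks. In particular, it always holds with $l=m$. It also holds for jointly normal test statistics whose correlation matrix has largest eigenvalue at most $l$ (Appendix A.6).

For asymptotic statements we use the calibration
$$s=m^{1-\eta+o(1)},\qquad l\le m^{\kappa+o(1)},\qquad \epsilon_m=\epsilon m^{-\theta},\qquad K=\lceil m^\nu\rceil.\tag{2.2}$$
Here $\eta,\epsilon\in(0,1)$, $\kappa\in[0,1]$ and $\theta,\nu\ge0$ are fixed, with $\theta+\nu<1-\eta$. The last inequality ensures $K=o(\epsilon_ms)$. The setting of JZT is $\theta=\nu=0$.

With $t_\tau=\bar\Phi^{-1}(m^{-\tau})$, our condition on signal strength is
$$F(t_\tau)=\sum_{j\in I_1}P(P_j>m^{-\tau})=o(\epsilon_ms).\tag{2.3}$$
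For $\theta=0$ and a common signal distribution $G$, this is JZT's condition $G(m^{-\tau})\to1$. Throughout, $m\ge5$ and $h=(\log m)^2$.

### 2.2 Controlling SMR by certification

#### 2.2.1 The interval procedure

Let $N[u,t]$ be the number of scores in $[u,t]$. Allow for the noise in this interval by
$$B(u,t)=\min\Big\{hm\bar\Phi(u),\ m[\bar\Phi(u)-\bar\Phi(t)]+2h\sqrt{l(m\bar\Phi(u)+1)}\Big\}.$$
The interval procedure uses the threshold
$$\hat t_1=\min\big\{t\in\{X_1,\dots,X_m\}:\ N[u,t]>K-1+B(u,t)\text{ for some }u\le t\big\},\tag{2.4}$$
where $\min\emptyset=\infty$.

**Proposition 2.1.** *Assume (2.1). There is an absolute constant $C$ such that, with probability at least $1-C/\log m$, we have $\hat t_1\ge x_K$ and*
$$FN(\hat t_1)\le K-1+FN(u)+w(u)\quad\text{for all }u,\tag{2.5}$$
*where*
$$w(u)=\min\Big\{hm\bar\Phi(u),\ s\bar\Phi(u)+4h\sqrt{l(m\bar\Phi(u)+1)}\Big\}.$$
*In particular, $SMR^\epsilon\to0$ if (2.2) and (2.3) hold with $\theta=0$ and $\tau$ satisfies (1.1).*

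For $\eta>0$, each of the three cases of JZT's Theorem 2.4 implies these hypotheses. This is immediate in their cases (ii) and (iii). In case (i), the right side of (1.1) is zero and $\bar l\ll m^{1-\eta/2}$. By Chebyshev's inequality, $(1+o_P(1))m^{1-\eta/4}$ noise $p$-values lie below $m^{-\eta/4}$. All signal $p$-values therefore lie below this level with probability tending to one, which gives (2.3) with $\tau=\eta/4$.

#### 2.2.2 The extrapolation procedure

The interval procedure certifies signals only where they produce a visible excess of scores. To go further, suppose that the signal scores have densities, and let $g$ be the sum of these densities. We assume that
$$\log(g/\varphi)\text{ is finite and convex on }\mathbb R,\tag{2.6}$$
a condition regarded as void if $s=0$. It holds for one-sided $z$-tests, two-sided $z$-tests and chi-square tests, with arbitrary effects that may differ between variables (Appendix A.6).

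For $i=0,\dots,I=\lceil4\sqrt{\log m}\rceil$, let $N_i$ count the scores in $[i,i+1)$. Put $p_i=\bar\Phi(i)-\bar\Phi(i+1)$ and $\lambda_i=\int_i^{i+1}g$. We have
$$\lambda_ie^{i^2/2}=\int_0^1(g/\varphi)(i+x)\,e^{-ix}\varphi(x)\,dx,$$
which is log-convex in $i$ by Hölder's inequality. Hence, if $s>0$ and $i<j<k$,
$$\lambda_i\ge\lambda_j\,(\lambda_j/\lambda_k)^{(j-i)/(k-j)}\,e^{-(j-i)(k-i)/2}.\tag{2.7}$$
A lower limit for $\lambda_j$ and an upper limit for $\lambda_k$ thus certify signals in bin $i$, even if noise hides them there.

Let $K^*=2K+hl$ and $\hat m_0=2\#\{j:X_j<0\}$. The latter is the estimator of Storey (2002). It serves only to center the counts, and its error can be much larger than $s$. Define
$$\hat\lambda_i=N_i-\hat m_0p_i,\qquad e_i=h\sqrt{lN_i}+h^2l+2p_i\big(h\sqrt{lm}+K^*\big),$$
$$\underline\lambda_{ijk}=(\hat\lambda_j-e_j)_+\left\{\frac{(\hat\lambda_j-e_j)_+}{(\hat\lambda_k)_++e_k}\right\}^{(j-i)/(k-j)}e^{-(j-i)(k-i)/2}.$$

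**Algorithm 1: ExSMR.** The inputs are the $p$-values, $l$ and $K$.

1. Compute $\hat t_1$ by (2.4).
2. Compute $\hat t_2=\min\{i+1:\ 0\le i<j<k\le I,\ \underline\lambda_{ijk}\ge K^*\}$.
3. Select the variables with scores at least $\hat t=\min(\hat t_1,\hat t_2)$.

The algorithm does not use $\eta$, $\tau$ or $\epsilon_m$. To state its boundary, define for $\eta+\theta<1-\kappa$
$$D=2(\eta+\theta)-1+\kappa,\qquad d=1-\eta-\max(\kappa,\nu),\qquad \Delta=\frac{d-\theta}{2\sqrt d}.$$
Then $d>\theta$, so $\Delta>0$. Put
$$\tau^*=\begin{cases}D_+/2,&\eta+\theta<1-\kappa,\ D\le2\Delta^2,\\[2pt] \big(\sqrt{D+2\Delta^2}-\Delta\big)^2,&\eta+\theta<1-\kappa,\ D>2\Delta^2,\\[2pt] \eta+\theta,&\eta+\theta\ge1-\kappa.\end{cases}\tag{2.8}$$

**Theorem 2.2.** *Assume (2.1), (2.2) and (2.6). If (2.3) holds for some $\tau>\tau^*$, then ExSMR satisfies*
$$SMR^{\epsilon_m}=P\{FN(\hat t)>\epsilon_ms\}\to0.$$

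The guarantee on false positives needs no condition on sparsity or strength.

**Theorem 2.3.** *Under (2.1) and (2.6), ExSMR has $P(\hat t<x_K)\le C/\log m$ for an absolute constant $C$. With $K=1$, it therefore selects at most $T_2$ variables with probability at least $1-C/\log m$.*

In JZT's setting $\theta=\nu=0$, formula (2.8) reads
$$\tau^*=\begin{cases}\big(\eta-\frac{1-\kappa}2\big)_+,&\eta\le\frac35(1-\kappa),\\[3pt] \Big(\sqrt{\frac{3\eta-1+\kappa}2}-\frac12\sqrt{1-\kappa-\eta}\Big)^2,&\frac35(1-\kappa)<\eta<1-\kappa,\\[3pt] \eta,&\eta\ge1-\kappa.\end{cases}$$
The first branch is half the exponent in (1.1). More generally, $\tau^*<D$ whenever $D>0$ and $\eta+\theta<1-\kappa$. In this range $\tau^*$ tends to $D$ as $\nu\uparrow1-\eta-\theta$, so the earlier exponent appears as a limiting case.

**Corollary 2.4.** *Assume (2.1) and (2.2) with $\theta=0$. Let the $p$-values come from test statistics $Z_j\sim N(\mu_j,1)$, with $\mu_j=0$ for noise. In each case below, ExSMR has $SMR^\epsilon\to0$ and $P(\hat t\ge x_K)\to1$.*

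*(i) For some $r>\tau^*$, all signals have $\mu_j\ge\sqrt{2r\log m}$ and the tests are one-sided, or all have $|\mu_j|\ge\sqrt{2r\log m}$ and the tests are two-sided.*

*(ii) The tests are one-sided, $\kappa=\nu=0$, $\eta>1/2$, and all signals have the same mean $\sqrt{2r\log m}$. Moreover $r>\eta-1/2$ if $\eta\le3/4$, and $r>(1-\sqrt{1-\eta})^2$ otherwise.*

The curve in (ii) is the detection boundary of Ingster (1997) and Donoho and Jin (2004). The procedure reaches it without being told that the effects are equal.

### 2.3 Optimality of the boundary

Let $\mathcal P_m$ be the set of laws that have independent blocks of size at most $m^\kappa$, satisfy (2.6), and obey
$$m^{1-\eta}/\log m\le s\le m^{1-\eta}\log m,\qquad F(t_\tau)\le\epsilon_ms/\log m.$$
Theorems 2.2 and 2.3 apply to every sequence of such laws when $\tau>\tau^*$. They therefore hold uniformly over $\mathcal P_m$.

The converse below covers all selection rules. A rule may know the exponents, and it need not follow the ranking. Write $FN$ and $FP$ for its numbers of false negatives and false positives.

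**Theorem 2.5.** *Fix the parameters in (2.2) and let $0<\tau<\tau^*$. There is $c>0$ such that every sequence of selection rules satisfies*
$$\liminf_{m\to\infty}\Big\{\sup_{\mathcal P_m}P(FN>\epsilon_ms)+\sup_{\mathcal P_m}P\big(FP>m^cL^{(K)}\big)\Big\}\ge1.\tag{2.9}$$
*If $\theta=0$, then $L^{(K)}$ may be replaced by $T^{(K)}$. The same conclusions hold in two further settings.*

*(a) Condition (2.6) is dropped from $\mathcal P_m$, and $0<\tau<\min\{\eta+\theta,\ 2(\eta+\theta)-1+\kappa\}$.*

*(b) $\mathcal P_m$ is restricted to jointly normal scores with unit variances and signal means at least $\sqrt{2\tau\log m}$, and $0<\tau<\tau'$. Here $\tau'$ is given by (2.8) with $\Delta$ replaced by*
$$\Delta'=\sqrt{2d+1-\kappa-\eta-2\theta}-\sqrt d.$$

Since $(\sqrt d+\Delta)^2\le3d-2\theta$, we have $\Delta'\ge\Delta$. Hence $\tau'=\tau^*$ on the first and third branches of (2.8), where ExSMR is optimal even for normal shifts. The table gives some values for independent variables and $\theta=\nu=0$.

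| $\eta$ | Earlier exponent (1.1) | $\tau^*$ | Lower bound $\tau'$ for normal shifts |
|---|---|---|---|
| 0.60 | 0.200 | 0.100 | 0.100 |
| 0.75 | 0.500 | 0.292 | 0.260 |
| 0.90 | 0.800 | 0.583 | 0.520 |

The proof also shows why the assumption of a consistent estimator had to be removed. If $\theta=0$, $\eta<1-\kappa$ and $0<\tau<2\eta-1+\kappa$, no estimator has $\hat s/s\to1$ in probability uniformly over $\mathcal P_m$.

## 3 Conclusion and Further Discussion

Signal inclusion in the sense of JZT does not require counting the signals. Under log-convexity, the visible upper tail of the signal distribution forces the presence of signals further down the ranking. Formula (2.8) gives the exact gain from this information.

Some limitations remain. For normal shifts on the middle branch of (2.8), we only place the optimal exponent between $\tau'$ and $\tau^*$. For $\kappa>0$, the lower bounds use perfectly correlated blocks, so a milder covariance structure may permit weaker signals. The bound $l$ must be supplied. Finally, the logarithmic margins were chosen to keep the proofs simple, and we have not studied the procedures numerically.

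## Appendix

### A.1 Proof of Proposition 2.1

Let $U(t)=\#\{j\in I_0:X_j\ge t\}$ and $M(t)=(m-s)\bar\Phi(t)$. We first show that, with probability at least $1-C/\log m$,
$$|U(t)-M(t)|\le h\sqrt{l(M(t)+1)}\quad\text{and}\quad U(t)\le hM(t)\qquad\text{for all }t.\tag{A.1}$$
We may assume $s<m$.

For the first bound we use the Rademacher–Menshov argument. Put $n=\lceil\log_2m\rceil$. For $0\le i\le2^n$, choose $u_i\in[-\infty,\infty]$ with $M(u_i)=\min(i,m-s)$, and put $W_i=U(u_i)-M(u_i)$.

If $i\le2^k$, then $W_i$ is a sum of at most one increment from each of the $k+1$ dyadic partitions of $[0,2^k]$. By (2.1), the variances of the increments in one partition sum to at most $l2^k$. The Cauchy–Schwarz inequality gives $E\max_{i\le2^k}W_i^2\le(k+1)^2l2^k$, and therefore
$$E\max_{1\le i\le2^n}W_i^2/i\le2(n+1)^3l.$$
So $|W_i|\le(h/2)\sqrt{li}$ for all $i$, except with probability at most $8(n+1)^3/h^2$. By monotonicity, interpolation between the $u_i$ adds an error of at most one. This proves the first bound.

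For the second, let $\bar\Phi(v_k)=2^{-k}$ for $0\le k\le2n$. By Markov's inequality, $U(v_k)\le(h/2)M(v_k)$ for all $k$ and $U(v_{2n})=0$, except with probability at most $2(2n+1)/h+1/m$. Monotonicity completes the proof of (A.1).

On this event, the noise count $U(u)-U(t+)$ in $[u,t]$ lies between $B(u,t)-w(u)$ and $B(u,t)$. By the upper bound, any interval satisfying the inequality in (2.4) contains at least $K$ signals. Thus $\hat t_1\ge x_K$.

Now fix $u$ and put $n'=K+\lfloor w(u)\rfloor$. If fewer than $n'$ signal scores are at least $u$, then (2.5) is immediate. Otherwise let $t$ be the $n'$-th smallest of them. Then
$$N[u,t]\ge n'+B(u,t)-w(u)>K-1+B(u,t).$$
Hence $\hat t_1\le t$ and $FN(\hat t_1)\le FN(u)+n'-1$, which proves (2.5).

For the last assertion take $u=t_\tau$. Markov's inequality gives $FN(u)=o_P(s)$. If $\tau>\eta$, then $w(u)\le hm^{1-\tau}=o(s)$. Otherwise $(2\eta-1+\kappa)_+<\tau<1$, and
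$$w(u)\le sm^{-\tau}+m^{(1+\kappa-\tau)/2+o(1)}=o(s).\qquad\square$$

### A.2 Proof of Theorem 2.2

**Errors in the bins.** Let $\mathcal E$ be the event that $|N_i-EN_i|\le h\sqrt{l\,EN_i}$ for all $0\le i\le I$ and $|\hat m_0-E\hat m_0|\le2h\sqrt{lm}$. By (2.1), $P(\mathcal E^c)\le(I+2)/h^2$.

We have $EN_i=(m-s)p_i+\lambda_i$ and $E\hat m_0=m-s+2F(0)$. On $\mathcal E$, also $|\sqrt{N_i}-\sqrt{EN_i}|\le h\sqrt l$. Consequently, on $\mathcal E$,
$$|\hat\lambda_i-\lambda_i|\le h\sqrt{lN_i}+h^2l+2p_i\{h\sqrt{lm}+F(0)\},\tag{A.2}$$
$$|\hat\lambda_i-\lambda_i|+e_i\le Ch^2\big\{\sqrt{l\lambda_i}+\sqrt{lmp_i}+l+p_i(F(0)+K^*)\big\}.\tag{A.3}$$

**Reduction.** If $\eta+\theta\ge1-\kappa$, then $hm^{1-\tau}=o(\epsilon_ms)$, and (2.5) with $u=t_\tau$ proves the theorem. Assume from now on that $\eta+\theta<1-\kappa$.

Put $\omega=\max\{2F(t_\tau),\epsilon_ms/\log m\}$. Then $\omega=o(\epsilon_ms)$ and $\omega=m^{1-\eta-\theta+o(1)}$. Define $v>t_\tau$ by $F(v)=\omega$. Markov's inequality gives $FN(v)=o_P(\epsilon_ms)$.

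If $v\ge2\sqrt{\log m}$, then $w(v)<1$, and (2.5) with $u=v$ gives the result. It remains to show that $\hat t_2\le v$ on $\mathcal E$, for large $m$, when $v<2\sqrt{\log m}$.

**A lower bound on the signal density.** Since $F(v)-F(t_\tau)\ge\omega/2$, some $u\in[t_\tau,v]$ has $g(u)\ge\omega/(4\sqrt{\log m})$. A supporting line in (2.6) gives a number $\beta$ with
$$g(u+x)\ge g(u)e^{\beta x-x^2/2}\quad\text{for all }x.$$
If $\beta<0$, integration over $x<0$ yields $\omega\ge F(u)\ge g(u)e^{\beta^2/2}$. Hence $\beta\ge-\{2\log(4\sqrt{\log m})\}^{1/2}$. It follows that, uniformly for $0\le x\le I+1$,
$$g(u+x)\ge m^{1-\eta-\theta-o(1)}e^{-x^2/2}.\tag{A.4}$$

**Choice of bins.** The function
$$\psi(\tau)=\max_{0\le\delta\le\Delta}\{(\sqrt\tau+\delta)^2-2\delta^2\}=2\tau-(\sqrt\tau-\Delta)_+^2$$
is strictly increasing, and $\psi(\tau^*)=D_+$. We can therefore fix $\delta\in(0,\Delta)$ with
$$(\sqrt\tau+\delta)^2-2\delta^2>D.\tag{A.5}$$
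Write $\rho=\sqrt{2\log m}$ and take
$$i=\lfloor u\rfloor-1,\qquad j=i+\lceil\delta\rho\rceil,\qquad k=i+\lceil\sqrt d\,\rho\rceil.$$
For large $m$, $0\le i<j<k\le I$. By (A.4) and $t_\tau\sim\sqrt\tau\rho$,
$$\lambda_j\ge m^{1-\eta-\theta-\delta^2-o(1)},\qquad p_k\le p_j\le m^{-(\sqrt\tau+\delta)^2+o(1)}.$$

At bin $j$, each term in the braces of (A.3) is smaller than $\lambda_j$ by a fixed power of $m$:

- For $\sqrt{lmp_j}$, this is (A.5).
- For $l$ and $\sqrt{l\lambda_j}$, it follows from $\delta^2<d-\theta$ and $\kappa\le1-\eta-d$.
- For the last term, it follows from $F(0)+K^*\le2\omega$ and $\tau>0$.

Thus $\hat\lambda_j-e_j\ge\lambda_j/2$. Since $p_k\le p_j$ and $\lambda_j,\lambda_k\le s$, (A.3) also gives $(\hat\lambda_k)_++e_k\le m^{1-\eta+o(1)}$.

**Certification.** These bounds imply
$$\frac{\log\underline\lambda_{ijk}}{\log m}\ge1-\eta-\frac{\sqrt d\,(\theta+\delta^2)}{\sqrt d-\delta}-\delta\sqrt d-o(1)=1-\eta-\sqrt d\,\frac{\theta+\delta\sqrt d}{\sqrt d-\delta}-o(1).$$
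The limit on the right exceeds $1-\eta-d$ precisely when $2\delta\sqrt d<d-\theta$, that is, when $\delta<\Delta$. Since $K^*\le m^{1-\eta-d+o(1)}$, we obtain $\underline\lambda_{ijk}\ge K^*$ for large $m$. Therefore $\hat t_2\le i+1\le v$. $\square$

### A.3 Proof of Theorem 2.3

By Proposition 2.1, it suffices to treat $\hat t_2$. Consider a fixed interval whose expected signal count is at least $K^*$. By (2.1) and Chebyshev's inequality, it contains at least $K$ signals, except with probability at most $4l/K^*\le4/h$.

If $F(0)\ge K^*$, apply this to $(-\infty,0)$. It gives $x_K<0<\hat t_2$ outside an event of probability $4/h$.

Suppose $F(0)<K^*$. On $\mathcal E$, (A.2) gives $|\hat\lambda_i-\lambda_i|\le e_i$ for all $i$. Hence $\underline\lambda_{ijk}\le\lambda_i$, by (2.7) if $s>0$ and trivially if $s=0$. If no bin has $\lambda_i\ge K^*$, then $\hat t_2=\infty$ on $\mathcal E$. Otherwise let $i_0$ be the first such bin, which is nonrandom. On $\mathcal E$ we have $\hat t_2\ge i_0+1$, while $x_K<i_0+1$ except with probability at most $4/h$. $\square$

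### A.4 Proof of Corollary 2.4

Condition (2.6) holds by Appendix A.6, so Theorem 2.3 applies. In case (i), (2.3) holds for every $\tau\in(\tau^*,r)$, and Theorem 2.2 applies.

In case (ii) we may assume $r<1$, by (i). Consider
$$1-\eta-(x-\sqrt r)^2-(1-x^2)/2,\qquad \sqrt r\le x\le1.$$
The condition on $r$ says that this is positive at $x=\min(2\sqrt r,1)$. It is therefore positive at two points $x_1<x_2$ of $(\sqrt r,1)$.

Put $\rho=\sqrt{2\log m}$ and $\mu=\sqrt r\rho$, and take
$$i=\lfloor\mu-(\log m)^{1/4}\rfloor,\qquad j=\lfloor x_1\rho\rfloor,\qquad k=\lfloor x_2\rho\rfloor.$$
Uniformly over bins $n$,
$$\log\lambda_n=\log s-(n-\mu)^2/2+O(\rho).$$
Since $F(0)+K^*\le\sqrt m$ for large $m$, (A.3) shows that $|\hat\lambda_n-\lambda_n|+e_n=o(\lambda_n)$ on $\mathcal E$ for $n=j,k$.

Inequality (2.7) is an equality for the sequence $se^{-(n-\mu)^2/2}$, and $(j-i)/(k-j)$ is bounded. Thus $\log\underline\lambda_{ijk}=\log s-O(\rho)$, which exceeds $\log K^*$ for large $m$. So $\hat t\le i+1$ on $\mathcal E$. As $F(i+1)=o(s)$, Markov's inequality finishes the proof. $\square$

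### A.5 Proof of Theorem 2.5

Choose $b>\sqrt\tau$ with $b^2$ below the relevant boundary. In all cases $b^2<\eta+\theta$. Fix $\epsilon'\in(\epsilon,1)$ and a small $\zeta>0$ with $(b+3\zeta)^2<\eta+\theta$. With $\rho=\sqrt{2\log m}$, put
$$z_1=(b+\zeta)\rho,\qquad y=m^{1-(b+2\zeta)^2},\qquad z_3=(b+3\zeta)\rho.$$
Let $S$ be the selected set, and let $Y=\#\{j\in S:X_j\le z_1\}$, which is observable.

We construct two priors that put mass $1-o(1)$ on the required class. The resulting mixtures $\mathbb P_0$ and $\mathbb P_1$ will have $s\le(1+o_P(1))m^{1-\eta}$ and the following properties.

- **(P1)** The total variation distance between the two laws of the data tends to zero.
- **(P2)** Under $\mathbb P_0$, fewer than $K$ signal scores are at most $z_3$, with probability tending to one.
- **(P3)** Under $\mathbb P_1$, there is a set $A$ of signals with $|A|\ge(\epsilon'-o_P(1))m^{1-\eta-\theta}$ and
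$$E_1\big[|A\cap S|\,1\{Y\le y\}\big]=O\big(ym^{-\eta-\theta}e^{z_1^2/2}\big).$$

**These properties imply (2.9).** The last bound in (P3) is $o(m^{1-\eta-\theta})$, so
$$\mathbb P_1(FN>\epsilon_ms)\ge\mathbb P_1(Y\le y)-o(1).$$
Under $\mathbb P_0$, (P2) gives $FP\ge Y-K$ with probability tending to one, where $K=o(y)$. It also gives $L^{(K)}=O_P(m^{1-(b+3\zeta)^2})$. If $\theta=0$, the same bound holds for $T^{(K)}\le L^{(K)}+s$. With $c=\zeta^2$, therefore,
$$\mathbb P_0(FP>m^cL^{(K)})\ge\mathbb P_0(Y>y)-o(1),$$
and likewise with $T^{(K)}$ if $\theta=0$. Adding the two inequalities and using (P1) proves the claim.

**Construction when $\eta+\theta<1-\kappa$.** Form $n=\lfloor m/l_0\rfloor$ independent blocks of size $l_0=\lfloor m^\kappa\rfloor$. All variables in a block have the same label and the same score. Leftover variables are independent noise. Put
$$a=b+\sqrt d+4\zeta,\qquad q_0=(1-\epsilon')m^{-\eta},\qquad q_1=\epsilon'm^{-\eta-\theta},$$
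$$\gamma_0(t)=q_0\varphi(t-a\rho),\qquad \gamma(t)=q_1\varphi(t-b\rho),\qquad \gamma_1=\gamma_0+H.$$
Take $H=(\gamma-\gamma_0)_+$ for the main assertion, $H=\gamma1_{(-\infty,z_1]}$ for (a), and $H=\gamma$ for (b).

Under $\mathbb P_i$, each block is a signal block with probability $\int\gamma_i$, and its score then has density $\gamma_i/\int\gamma_i$. For the main assertion, $\gamma_1=\max(\gamma_0,\gamma)$ satisfies (2.6), because a maximum of affine functions is convex. For (b), the scores are jointly normal given the labels and the choice of mean $a\rho$ or $b\rho$ in each signal block.

Both $nq_0$ and $nq_1$ tend to infinity. So $s/m^{1-\eta}$ lies between $1-\epsilon'-o_P(1)$ and $1+o_P(1)$. The prior mean of $F(t_\tau)$ is at most
$$m^{1-\eta-\theta-(b-\sqrt\tau)^2}+m^{1-\eta-d}.$$
As $d>\theta$, both priors concentrate on the required class.

Under $\mathbb P_0$, the number of signal scores at most $z_3$ has mean at most
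$$m^{1-\eta-(\sqrt d+\zeta)^2}=o(\max(K,l_0)).$$
This number is a multiple of $l_0$, so Markov's inequality gives (P2).

The curves $\gamma$ and $\gamma_0$ cross once, at $(b+\delta_\zeta+o(1))\rho$, where
$$\delta_\zeta=\frac{(a-b)^2-\theta}{2(a-b)}\downarrow\Delta\quad\text{as }\zeta\downarrow0.$$
Take $\zeta<\Delta$. For large $m$ we then have $\gamma\le\gamma_1\le2\gamma$ on $(-\infty,z_1]$, in all three versions.

Let $A$ be the set of signals with scores at most $z_1$. Binomial concentration gives the required bound on $|A|$. Given the data, a variable with score $t\le z_1$ is a signal with probability at most $4\gamma(t)/\varphi(t)\le4q_1e^{z_1^2/2}$. Summing over the $Y$ selected variables of this kind proves (P3).

For (P1), the two densities of a block score are
$$f_0=(1-q_0)\varphi+\gamma_0,\qquad f_1=f_0+H-\varphi\int H.$$
It suffices to show that $n\chi^2(f_1,f_0)\to0$. We have
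$$n\chi^2(f_1,f_0)\le Cnq_1^2+2n\int H^2/f_0.$$
Here $nq_1^2=O(m^{-D})\to0$, since $D>b^2$. For any $\delta>0$, completing the square gives
$$n\int_{-\infty}^{(b+\delta+o(1))\rho}\gamma^2/\varphi\le m^{2b^2-(b-\delta)_+^2-D+o(1)}.\tag{A.6}$$
We use this together with $f_0\ge\varphi/2$.

For the main assertion, $H$ vanishes beyond the crossing point, so we take $\delta=\delta_\zeta$. As $\zeta\downarrow0$, the exponent in (A.6) tends to $\psi(b^2)-D<0$. For (a), take $\delta=\zeta$, and the exponent tends to $b^2-D<0$.

For (b), since $b^2<\tau'$, we can fix $\delta>\Delta'$ for which the exponent in (A.6) is negative. On the remaining half-line we use $f_0\ge\gamma_0$ and
$$n\int_{(b+\delta)\rho}^\infty\gamma^2/\gamma_0\le m^{1-\kappa-\eta-2\theta-2\delta^2+(a-b-\delta)^2+o(1)}.$$
As $\zeta\downarrow0$, this exponent tends to $(\sqrt d+\Delta')^2-(\sqrt d+\delta)^2<0$. Thus (P1) holds in each version for small $\zeta$.

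**Construction when $\eta+\theta\ge1-\kappa$.** Make a fixed set of $\lceil(1-\epsilon')m^{1-\eta}\rceil$ variables independent signals with law $N(3\rho,1)$. Divide the rest into $n\asymp m^{\eta+\theta}$ independent blocks of size $\lfloor\epsilon'm^{1-\eta-\theta}\rfloor\le m^\kappa$, with any leftover variables independent noise. The variables in block $i$ share a score $W_i$.

Under $\mathbb P_0$ all these blocks are noise. Under $\mathbb P_1$ one block, chosen uniformly, consists of signals with mean $b\rho$. For large $m$ these normal laws belong to the required class, and (P2) is immediate.

The likelihood ratio of the data is $n^{-1}\sum_i\exp(b\rho W_i-b^2\rho^2/2)$. Retain only the terms with $W_i\le z_1$. Under $\mathbb P_0$, the truncated ratio has mean $\Phi(\zeta\rho)\to1$ and variance at most $e^{z_1^2/2}/n\to0$. This proves (P1).

Let $A$ be the chosen block if its score is at most $z_1$, and let $A$ be empty otherwise. The first case has probability tending to one. A change of measure for each possible block gives
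$$E_1\big[|A\cap S|1\{Y\le y\}\big]\le n^{-1}e^{z_1^2/2}E_0\big[Y1\{Y\le y\}\big]\le ye^{z_1^2/2}/n.$$
This proves (P3). $\square$

To verify the remark at the end of Section 2.3, choose $\nu$ so close to $1-\eta$ that $\tau<\tau^*$. This leaves $\mathcal P_m$ unchanged. In the first construction $\int H\sim q_1$, so $s/m^{1-\eta}$ tends to $1-\epsilon'$ under $\mathbb P_0$ and to $1$ under $\mathbb P_1$. A uniformly consistent estimator would contradict (P1).

### A.6 Examples for conditions (2.1) and (2.6)

A count $N$ taken within one block of size at most $l$ has $\operatorname{Var}N\le EN^2\le l\,EN$. Summing over independent blocks gives (2.1).

Next let each $X_j$ be a function of $Z_j$, where $Z$ is normal with correlation matrix $\Sigma\preceq lI$. Expand the centered indicators in orthonormal Hermite polynomials, with coefficient vector $c_k$ in degree $k$. The variance in (2.1) equals $\sum_{k\ge1}c_k^\top\Sigma^{\circ k}c_k$, where $\circ$ denotes the entrywise product. By the Schur product theorem,
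$$lI-\Sigma^{\circ k}=(lI-\Sigma)\circ\Sigma^{\circ(k-1)}\succeq0.$$
Since $\sum_k\|c_k\|^2$ is the sum of the variances of the indicators, (2.1) follows.

Sums and mixtures of log-convex functions are log-convex, so it suffices to check (2.6) for one signal. For a one-sided $z$-test, the likelihood ratio is $e^{\mu x-\mu^2/2}$.

Now consider a test based on $R=\|Z\|$, where $Z\sim N(\mu,I)$ in any dimension. Dimension one is the two-sided $z$-test. The likelihood ratio at $R=r$ is
$$e^{-\|\mu\|^2/2}E\cosh(r\langle\mu,V\rangle),$$
with $V$ uniform on the unit sphere. This is nondecreasing and log-convex in $r\ge0$.

Ehrhard's (1983) inequality states that $\Phi^{-1}$ of standard Gaussian measure is concave under Minkowski combinations of convex sets. Applied to centered balls, it shows that the score $X$ is an increasing concave function of $R$. Hence $R$ is a convex function of $X$, and the likelihood ratio is log-convex in $X$.
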